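\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\nnze}{nnze}

\title{Randomized preconditioning and least squares for sparse integer matrices in input-sparsity bit complexity, at any condition number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized CholeskyQR uses a sketch to turn a tall sparse matrix $X$ into a well-conditioned basis of its range. Its analysis requires a working precision that grows like $\log\kappa_2(X)$, which can be of order $n$ for an $m\times n$ matrix with three small entries per row. We remove this dependence for matrices with integer entries. Let $\norm{X}_F\le2^\ell$, let $N$ be $m$ plus the number of nonzero entries, and let $\omega$ be an exponent of matrix multiplication. In $\tO((N+n^\omega)\ell)$ bit operations, a Monte Carlo algorithm finds a set $J$ of columns and an integer matrix $T$ such that $X_JT$, \emph{reduced modulo a power of two}, has exactly the range of $X$ and condition number at most $11/9$. For integer right-hand sides of norm at most $2^\ell$, we then obtain least squares residuals and minimum-norm solutions with relative error $2^{-p}$ in $\tO(n^\omega\ell+(N+n^2)\ell p)$ bit operations. The previous input-sparsity bound for high-accuracy least squares has a factor $\log\kappa_2(X)$ and is quadratic in $p$. We also estimate all leverage scores within a factor of two. The error of the least squares coefficients is measured after multiplication by $X$.
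\end{abstract}

\section{Introduction}

CholeskyQR orthogonalizes a matrix $V$ by forming $V^\top V$, computing its Cholesky factor $Z$, and setting $Q=VZ^{-1}$. It is accurate when $V$ is well conditioned. For a general $X\in\R^{m\times n}$ with $m\ge n$, randomized CholeskyQR first produces a well-conditioned matrix $W$ from a sketch $\Omega X$. Algorithm~\ref{alg:old} shows the version studied by Guan and Fan~\cite{GF}. Its first two steps are also the preconditioning stage of randomized least squares solvers~\cite{RT,CW}. These two steps are the subject of this work.

\begin{algorithm}[ht]
\caption{$[Q,R]=\mathrm{RCholeskyQR2}(X)$}\label{alg:old}
\begin{algorithmic}[1]
\STATE $A=\Omega X$, \quad $Y=\mathrm{Cholesky}(A^\top A)$,
\STATE $W=XY^{-1}$,
\STATE $[Q,Z]=\mathrm{CholeskyQR}(W)$, \quad $R=ZY$.
\end{algorithmic}
\end{algorithm}

\subsection{Development of randomized preconditioning}

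Much of the work on CholeskyQR aims to admit larger condition numbers. Let $\uu$ be the unit roundoff. Up to dimensional factors, CholeskyQR2 is guaranteed to work for $\kappa_2(X)\lesssim\uu^{-1/2}$~\cite{YNYF}. Shifting~\cite{FKNYY} and randomized preconditioning~\cite{FGL,Bal,HSBY} extend this to about $\uu^{-1}$; see also~\cite{GI,BMM}. Rank-revealing variants~\cite{Bal} give a small backward error beyond that limit. A small backward error does not then determine the range, since a perturbation of norm about $\sigma_n(X)$ can turn one of its directions by a right angle. Guan and Fan~\cite{GF} bring the sparsity of $X$ into the rounding error analysis. They observe that some sparse inputs are handled at very large condition numbers, but their theorems still require an upper bound on $\kappa_2(X)$.

A second line of work concerns cost. With a sparse sketch, least squares takes $\tO(\nnze(X)+n^\omega)$ \emph{arithmetic} operations, up to a logarithm of the accuracy~\cite{CW,NN,Cohen}. Ghadiri, Peng and Vempala~\cite{GPV} bound the number of \emph{bit} operations. Their bound has a factor $\log\kappa_2(X)$, and they point out that this factor can be of order $n$. Kelner's solver for sparse square systems has such a factor too~\cite{Kel}. Exact integer methods~\cite{Sto05,BLS} do not depend on the condition number. However, applying them to the normal equations requires $X^\top X$, which is not known to be computable in input-sparsity time. Applying them to a sketched problem gives a cost polynomial in the reciprocal of the error.

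\subsection{Considerations and contributions}

We ask whether one can have input-sparsity cost, high accuracy, and independence of $\kappa_2(X)$ together. For integer matrices the answer is yes.

The obstacle is the product with $X$. The sketch is small and can be treated exactly. But $Y^{-1}z$ can have $\Omega(n)$ significant bits per entry, and almost all of them cancel in $X(Y^{-1}z)$. We never compute the bits that cancel. An integer vector known to be small is determined by its residue modulo a suitable $2^\tau$, and this residue depends only on the last $\tau$ bits of the factors. Our results are the following.

\begin{enumerate}
\item For $\norm X_F\le2^\ell$, we represent a basis $W$ of the exact range of $X$, with $\kappa_2(W)\le11/9$, as a product modulo $2^\tau$ (Theorem~\ref{thm:basis}). The construction takes $\tO((N+n^\omega)\ell)$ bit operations, where $N=m+\nnze(X)$. It makes no assumption on the rank, the sparsity pattern or the condition number.
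\item We compute least squares residuals and minimum-norm solutions with relative error $2^{-p}$ in $\tO(n^\omega\ell+(N+n^2)\ell p)$ bit operations (Theorem~\ref{thm:ls}). The right-hand sides are integer vectors of norm at most $2^\ell$, and the residual may be exponentially small. To our knowledge, this is the first input-sparsity bit bound that is polynomial in $p$ and free of $\kappa_2(X)$.
\item For floating-point data scaled to integers, $\ell$ includes the range of the exponents. We show that the part of the cost proportional to $N$ depends on this range only through polylogarithmic factors, at the price of a term $Np^2$ (Proposition~\ref{prop:fp}).
\end{enumerate}

The algorithms are Monte Carlo. The change of basis in Theorem~\ref{thm:basis} is not triangular, so it preserves the range but not the $Q$-factor; see Remark~\ref{rem:tri}. As in~\cite{GPV}, we bound the coefficient error as $\norm{X(\hat x-x_*)}_2$. We claim no condition-free bound on $\norm{\hat x-x_*}_2$.

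Several ingredients are known. The compact formula for the fractional part of an inverse is due to Storjohann~\cite{Sto15}. Its fast computation, and the splitting of long integers into extra columns, are in the work of Birmpilis, Labahn and Storjohann~\cite{BLS}. Rounding coefficients to reach a nearby lattice vector is Babai's method~\cite{Babai}. Harmless intermediate overflow is familiar from digital filters~\cite{Hog}, and reading only a window of a long constant is the idea of Payne--Hanek argument reduction~\cite{PH}. Refinement with exact scaled residuals follows Wan~\cite{Wan}. Our contribution is the modular form of the randomized preconditioner, its construction in input-sparsity time, and the resulting bounds.

\subsection{Outline and notations}

Section~\ref{sec:pre} collects known results. Section~\ref{sec:main} states and proves the main theorems. Section~\ref{sec:ext} gives extensions and comparisons, Section~\ref{sec:ex} gives an example, and Section~\ref{sec:con} concludes.

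We write $\sigma_i$ for the $i$-th largest singular value, $\nnze$ for the number of nonzero entries, and $\norm\cdot_{\max}$ for the largest absolute value of an entry. For a matrix of rank $r$, $\kappa_2=\sigma_1/\sigma_r$. The matrix $X_J$ consists of the columns of $X$ indexed by $J$. Logarithms are to base two. For an integer $a$,
\[
[a]_\tau\ \text{ is the integer in }[-2^{\tau-1},2^{\tau-1})\text{ that is congruent to $a$ modulo }2^\tau .
\]
This is the result of $\tau$-bit two's complement arithmetic. We apply it to matrices entrywise.

Fix $\omega\in(2,3]$ such that $n\times n$ matrices over any commutative ring can be multiplied in $O(n^\omega)$ operations. Costs are bit operations on a random access machine. The symbol $\tO$ hides factors polynomial in the logarithms of the dimensions, of the bit lengths $\ell$ and $p$, and of $1/\delta$, where $\delta$ is the failure probability.

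\section{Some results from the literature}\label{sec:pre}

\subsection{Lemmas for exact computation}

In the next two lemmas, $B\in\Z^{r\times r}$ is nonsingular and $\norm B_{\max}\le2^\lambda$ for an integer $\lambda\ge1$.

\begin{lemma}[Exact solution of a linear system~\cite{Sto05}]\label{lem:solve}
For $z\in\Z^r$ with $q$-bit entries, a Las Vegas algorithm computes $B^{-1}z$ exactly in expected $\tO(r^\omega(\lambda+q/r))$ bit operations.
\end{lemma}

\begin{lemma}[Outer product adjoint formula~\cite{BLS}]\label{lem:bls}
In expected $\tO(r^\omega\lambda)$ bit operations, a Las Vegas algorithm computes positive integers $d_1,\dots,d_r$ with product $|\det B|$, and vectors $v_i,y_i\in\{0,\dots,d_i-1\}^r$, such that
\[
B^{-1}-\sum_{i=1}^r\frac{v_iy_i^\top}{d_i}\in\Z^{r\times r}.
\]
\end{lemma}

The \emph{column rank profile} of a matrix is the set of indices of the columns that are independent of all preceding columns. For an $s\times n$ matrix over a field, with $s\ge n$, it can be found in $O(s^\omega)$ field operations~\cite{IMH}.

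\subsection{Matrix sketching}

\begin{lemma}[Sparse subspace embedding~\cite{NN,Cohen}]\label{lem:ose}
For $0<\delta<1/2$ there is a random $\Omega\in\{0,\pm1\}^{s\times m}$, with $s\ge n$ and with $\zeta$ nonzero entries per column, such that $\zeta$ and $s/n$ are bounded by polynomials in $\log(n/\delta)$ and the following holds. For each fixed subspace of dimension at most $n$, with probability at least $1-\delta$, all its vectors $x$ satisfy
\begin{equation}\label{eq:ose}
0.9\,\zeta\norm x_2^2\le\norm{\Omega x}_2^2\le1.1\,\zeta\norm x_2^2 .
\end{equation}
The matrix can be sampled in $\tO(m)$ bit operations.
\end{lemma}

\begin{lemma}[Random signs preserve norms~\cite{Ach}]\label{lem:jl}
Fix $w_1,\dots,w_m\in\R^r$. Let $\Xi\in\{\pm1\}^{r\times k}$ be uniformly random, for a suitable $k=O(\log(m/\delta))$. With probability at least $1-\delta$, all $i$ satisfy $\frac34\norm{w_i}_2^2\le\norm{\Xi^\top w_i}_2^2/k\le\frac54\norm{w_i}_2^2$.
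\end{lemma}

\subsection{Results on existing algorithms}

\begin{lemma}[Rounding errors of CholeskyQR~\cite{YNYF,Hig02}]\label{lem:chol}
Let $V$ be an $m\times r$ floating-point matrix of rank $r$, and put $\varepsilon=(mr+r(r+1))\uu$. Assume $8\kappa_2(V)\sqrt\varepsilon\le1$ and that no overflow or underflow occurs. Then $[Q,Z]=\mathrm{CholeskyQR}(V)$ runs to completion, and
\[
\norm{Q^\top Q-I}_2\le5\kappa_2(V)^2\varepsilon,\quad
\norm{Z^\top Z-V^\top V}_2\le2\varepsilon\norm V_2^2,\quad
|QZ-V|\le1.02r\uu|Q||Z| .
\]
\end{lemma}

The next lemma is a standard use of the Newton--Schulz iteration~\cite{Hig08}. We include the argument to fix the bit cost.

\begin{lemma}[Inverse square root]\label{lem:ns}
Let $G\in\R^{r\times r}$ be symmetric with eigenvalues in $[1/\chi,1]$, where $\chi\ge2r$. From $O(\log^2\chi)$ fractional bits of each entry, one can compute $G^{-1/2}$ with $2$-norm error at most $1/\chi$ in $r^\omega(\log\chi)^{O(1)}$ bit operations.
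\end{lemma}

\begin{proof}
Put $Z_0=I$ and $Z_{i+1}=Z_i(3I-Z_i^\top GZ_i)/2$. The exact iterates are polynomials in $G$. Each eigenvalue $a$ of $G^{1/2}Z_i$ starts in $[\chi^{-1/2},1]$ and is mapped to $a(3-a^2)/2\in(0,1]$. While $a\le1/2$, it grows by a factor of at least $11/8$. Afterwards $1-a$ is multiplied by at most $5/8$ per step. So $O(\log\chi)$ steps suffice. Since $\norm{Z_i}_2\le\sqrt\chi$, a step amplifies errors of norm at most one by a factor $O(\chi)$. Hence $O(\log^2\chi)$ fractional bits suffice.
\end{proof}

\section{Analysis of modular preconditioning for sparse matrices}\label{sec:main}

\subsection{The general structure}

Suppose that $XY^{-1}$ is well conditioned. Round a large multiple $\alpha Y^{-1}$ to an integer matrix $T'$. Then $XT'$ lies exactly in the range of $X$, and it differs from $\alpha XY^{-1}$ by at most $n\norm X_F$ in the $2$-norm. This error does not involve $\kappa_2(X)$. For $\alpha$ moderately larger than $n\norm X_F$, the matrix $XT'$ is therefore well conditioned and has short integer entries, although $T'$ may have very long ones. If $T\equiv T'\pmod{2^\tau}$, then
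\begin{equation}\label{eq:wrap}
\norm{XT'}_{\max}<2^{\tau-1}\quad\Longrightarrow\quad XT'=[XT]_\tau .
\end{equation}

It remains to find $T$ without forming $T'$. We do this in two stages. A square sketch and Lemma~\ref{lem:bls} reduce the condition number to a polynomial in $m/\delta$. A numerical step then reduces it to a constant.

\subsection{Settings and the algorithm}

Throughout, $X\in\Z^{m\times n}$ is nonzero and has rank $r$. We assume $m\ge n$ and $0<\delta<1/2$, and we fix an integer $\ell\ge1$. We set
\begin{equation}\label{eq:setting}
\norm X_F\le2^\ell,\qquad N=m+\nnze(X).
\end{equation}
In the sparsity model of~\cite{GF}, $X$ has $v$ dense columns with at most $t_1$ nonzero entries of size at most $c_1$. Its other columns have at most $t_2$ nonzero entries of size at most $c_2$. There, any $\ell\ge\frac12\log(vt_1c_1^2+nt_2c_2^2)$ is admissible.

Let $\Omega$, $s$ and $\zeta$ come from Lemma~\ref{lem:ose} with failure probability $\delta/4$. Let $K$ and $\rho$ be the least powers of two with $K\ge4n/\delta$ and $\rho\ge3Ks^2m$. Put
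\begin{equation}\label{eq:par}
\gamma=2^{\ell+1}\rho^2,\qquad\alpha=64\gamma\rho^2,\qquad2^\tau=\alpha^3 .
\end{equation}
Thus $\log\alpha=\ell+O(\log(m/\delta))$ and $\tau=\tO(\ell)$. Algorithm~\ref{alg:new} reads $X$ only in its first step.

\begin{algorithm}[ht]
\caption{$[J,T,B,M]=\mathrm{ModularPreconditioner}(X)$}\label{alg:new}
\begin{algorithmic}[1]
\STATE Compute $A=\Omega X$ exactly. Let $J$ be its column rank profile modulo a random prime.
\STATE Draw $\Psi\in\{1,\dots,K\}^{|J|\times s}$ uniformly. Set $B=\Psi A_J$.
\STATE Compute $T_1=[T_1']_\tau$ for some integer matrix $T_1'$ with $\norm{T_1'-\gamma B^{-1}}_{\max}\le1$, without forming $T_1'$.
\STATE Set $A_1=[A_JT_1]_\tau$ and $G=A_1^\top A_1/\zeta$.
\STATE Compute an integer matrix $C$ with $\norm{C-\alpha G^{-1/2}}_{\max}\le1$.
\STATE Set $T=[T_1C]_\tau$ and $M=\Psi A_1C$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical results}

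\begin{theorem}[An exact well-conditioned basis]\label{thm:basis}
Let $X$ be an integer matrix as in~\eqref{eq:setting}. Algorithm~\ref{alg:new} can be run in
\[
\tO\bigl((N+n^\omega)\ell\bigr)
\]
bit operations so that the following holds with probability at least $1-\delta$. The set $J$ is the column rank profile of $X$. The matrices $T,B,M\in\Z^{r\times r}$ have $O(\tau)$-bit entries. The matrix
\[
W=[X_JT]_\tau\in\Z^{m\times r},
\]
which is not formed, has these properties.
\begin{enumerate}
\item[(a)] $\range(W)=\range(X)$, and $0.9\alpha\le\sigma_r(W)\le\sigma_1(W)\le1.1\alpha$.
\item[(b)] $B$ and $M$ are nonsingular, and $W=X_JB^{-1}M$.
\item[(c)] The product of $W$ or $W^\top$ with an integer vector with $q$-bit entries can be computed exactly in $\tO((N+n^2)(\ell+q))$ bit operations.
\end{enumerate}
\end{theorem}

The leverage scores of $X$ are the diagonal entries of the orthogonal projector onto $\range(X)$.

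\begin{theorem}[Least squares at any condition number]\label{thm:ls}
Let $X$ be an integer matrix as in~\eqref{eq:setting}. Let $b\in\Z^m$ and $c\in\Z^n$ have $2$-norm at most $2^\ell$, and let $p\ge1$ be an integer. With probability at least $1-\delta$, each of the following can be computed in
\begin{equation}\label{eq:cost}
\tO\bigl(n^\omega\ell+(N+n^2)\ell p\bigr)
\end{equation}
bit operations.
\begin{enumerate}
\item[(i)] If $X^\top f=c$ is solvable and $f_*$ is its minimum-norm solution, a vector $\hat f$ with
\[
\norm{\hat f-f_*}_2\le2^{-p}\norm{f_*}_2 .
\]
\item[(ii)] If $x_*$ minimizes $\norm{b-Xx}_2$ and $e_*=b-Xx_*$, rational vectors $\hat x$ and $\hat e$ with
\[
\norm{X(\hat x-x_*)}_2\le2^{-p}\norm{e_*}_2,\qquad\norm{\hat e-e_*}_2\le2^{-p}\norm{e_*}_2 .
\]
In particular, $\norm{b-X\hat x}_2^2\le(1+4^{-p})\min_x\norm{b-Xx}_2^2$.
\item[(iii)] Estimates of all $m$ leverage scores within a factor of two. Here $p=1$ in~\eqref{eq:cost}.
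\end{enumerate}
Each of $\hat f$ and $\hat e$ is returned as an integer vector together with a power of two that scales it.
\end{theorem}

\subsection{Lemmas for proving Theorems~\ref{thm:basis} and~\ref{thm:ls}}

\begin{lemma}[The last bits of a rounded inverse]\label{lem:bits}
Let $B\in\Z^{r\times r}$ be nonsingular with $\norm B_{\max}\le2^\lambda$, where $\lambda\ge1$ is an integer. In expected $\tO(r^\omega(\lambda+\tau))$ bit operations, one can compute $[T']_\tau$ for some integer matrix $T'$ with $\norm{T'-2^\tau B^{-1}}_{\max}\le1$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:bls}. Put $\beta=\lambda+\lceil\log r\rceil$ and $k_i=\lceil(\log d_i)/\beta\rceil$. Hadamard's inequality gives $\sum_i\log d_i\le r\beta$, so $\sum_ik_i\le2r$. Expand
\[
y_i=\sum_{j=0}^{k_i-1}2^{j\beta}y_{ij},\qquad y_{ij}\in\{0,\dots,2^\beta-1\}^r .
\]
Let $\theta_{ij}\in[0,1)^r$ be the entrywise fractional part of $2^{j\beta}v_i/d_i$. Collect the $\theta_{ij}$ as the columns of $\Theta$ and the $y_{ij}^\top$ as the rows of $D$. Since the $y_{ij}$ are integer vectors,
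\[
B^{-1}=\Theta D+L\qquad\text{for some }L\in\Z^{r\times r}.
\]
The inner dimension of this product is at most $2r$.

Truncate $\Theta$ to $q=\tau+\beta+\lceil\log4r\rceil$ fractional bits and call the result $\widetilde\Theta$. Then
\[
\norm{(\widetilde\Theta-\Theta)D}_{\max}\le2r\,2^{\beta-q}\le2^{-\tau-1}.
\]
Round $2^\tau\widetilde\Theta D$ to a nearest integer matrix $\widetilde T$. The matrix $T'=\widetilde T+2^\tau L$ has the required accuracy, and $[T']_\tau=[\widetilde T]_\tau$. So $L$ is never needed.

The entries of $\widetilde\Theta$ are blocks of the first $k_i\beta+q$ binary digits of the entries of $v_i/d_i$. One division per entry gives these digits, at a total cost of $\tO(r\sum_i(k_i\beta+q))=\tO(r^2(\lambda+\tau))$. The product $\widetilde\Theta D$ costs $\tO(r^\omega(\lambda+\tau))$.
\end{proof}

\begin{lemma}[Estimating the square sketch]\label{lem:square}
Let $U\in\R^{m\times r}$ have orthonormal columns, and fix an $\Omega$ that satisfies~\eqref{eq:ose} on $\range(U)$. With probability at least $1-\delta/4$ over $\Psi$, all singular values of $F=\Psi\Omega U$ lie in $[1/\rho,\rho]$.
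\end{lemma}

\begin{proof}
Write $\Omega U=VS$, where $V\in\R^{s\times r}$ has orthonormal columns. The singular values of $S$ lie in $[\sqrt{0.9\zeta},\sqrt{1.1\zeta}]$. Since $r,\zeta\le s$, we have $\norm F_2\le Ks\sqrt{1.1\zeta}\le\rho$.

Fix all rows of $\Psi$ except the $i$-th row $\psi_i^\top$. Choose a unit vector $y$ orthogonal to the other rows of $\Psi V$. The unit vector $Vy$ has a coordinate of absolute value at least $s^{-1/2}$. Once the other entries of $\psi_i$ are fixed, at most one value of the entry at that coordinate gives $|\psi_i^\top Vy|<1/(2\sqrt s)$.

Hence, except with probability $r/K\le\delta/4$, every row of $\Psi V$ has distance at least $1/(2\sqrt s)$ from the span of the other rows. The reciprocals of these distances are the column norms of $(\Psi V)^{-1}$. Therefore $\norm{(\Psi V)^{-1}}_2\le2\sqrt{rs}\le2s$, and $\sigma_r(F)\ge\sqrt{0.9}/(2s)\ge1/\rho$.
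\end{proof}

\begin{lemma}[Refinement with short residuals]\label{lem:refine}
Suppose that $W$ has properties (a) and (c) of Theorem~\ref{thm:basis}. Let $h\in\Z^r$ and $z_*=(W^\top W)^{-1}h$. In $\tO((N+n^2)\ell p)$ bit operations, plus the cost of reading $h$, one can compute $\hat z$ and $W\hat z$ with
\[
\norm{W(\hat z-z_*)}_2\le2^{-p}\norm{Wz_*}_2 .
\]
The vector $\hat z$ is a power of two times an integer vector with $O(p+\log r)$-bit entries.
\end{lemma}

\begin{proof}
Assume $h\ne0$ and put $H=W^\top W/\alpha^2$, so that $\norm{I-H}_2\le1/4$. After scaling by powers of two, we must solve $Hz_*=h$ with $1/2\le\norm h_\infty\le1$. Write $h=\sum_{i\ge0}2^{-i}h_i$ with $h_i\in\{0,\pm1\}^r$. Start with $g_0=h_0$. Let $z_i$ be a nearest integer vector to $g_i$, and set
\begin{equation}\label{eq:iter}
g_{i+1}=2(g_i-Hz_i)+h_{i+1}.
\end{equation}
Run $q=p+\lceil\log(20\sqrt r)\rceil$ steps and put $\hat z=\sum_{i<q}2^{-i}z_i$. For later use, we allow each product $Hz_i$ to have an error of norm at most $2^{-q}\le1/8$.

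From $g_i-Hz_i=(I-H)g_i+H(g_i-z_i)$ we get
\[
\norm{g_{i+1}}_2\le\tfrac12\norm{g_i}_2+\tfrac54\sqrt r+\sqrt r+\tfrac14 .
\]
By induction, $\norm{g_i}_2\le5\sqrt r$ and $\norm{z_i}_2\le6\sqrt r$. With exact products, \eqref{eq:iter} telescopes to
\[
2^{-q}g_q=\sum_{i\le q}2^{-i}h_i-H\hat z .
\]
The allowed errors change this identity by at most $2\cdot2^{-q}$, and the omitted digits of $h$ contribute at most $\sqrt r\,2^{-q}$. Hence $\norm{h-H\hat z}_2\le8\sqrt r\,2^{-q}\le16\sqrt r\,2^{-q}\norm h_2$. It follows that
\[
\frac{\norm{W(\hat z-z_*)}_2}{\norm{Wz_*}_2}
=\frac{\norm{H^{-1/2}(h-H\hat z)}_2}{\norm{H^{-1/2}h}_2}
\le\frac{11}{9}\cdot16\sqrt r\,2^{-q}\le2^{-p}.
\]

With exact products, $\alpha^2g_i$ is an integer vector with $O(\tau)$-bit entries. By (c), each step costs $\tO((N+n^2)\ell)$. One more application of (c) gives $W\hat z$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:basis}}

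\subsubsection{The random events}

With probability at least $1-\delta/4$, inequality~\eqref{eq:ose} holds on $\range(X)$. Then $A$ and $X$ have the same kernel, and so the same column rank profile $J_*$.

Fix a nonzero $r\times r$ minor of $A_{J_*}$. Since $\norm A_{\max}\le\sqrt m\,2^\ell$, this minor has $O(n(\ell+\log m))$ prime factors. A random prime with $O(\log(m\ell/\delta))$ bits avoids them with probability at least $1-\delta/4$. Reduction modulo this prime then preserves the rank of every leading block of columns, so $J=J_*$.

Write $X_J=US$, where $U$ has orthonormal columns and $S$ is nonsingular. The conclusion of Lemma~\ref{lem:square} fails with probability at most $\delta/4$. We now assume that these three events occur. Then $B=FS$ is nonsingular, and
\begin{equation}\label{eq:cancel}
X_JB^{-1}=UF^{-1}.
\end{equation}
The factor $S$, which carries all the ill-conditioning, has cancelled.

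\subsubsection{The first stage}

Step 3 is Lemma~\ref{lem:bits} applied to the integer matrix $(2^\tau/\gamma)B$. Write $T_1'=\gamma B^{-1}+\Delta$ with $\norm\Delta_{\max}\le1$. By~\eqref{eq:cancel},
\[
W_1:=X_JT_1'=\gamma UF^{-1}+X_J\Delta,\qquad\norm{X_J\Delta}_2\le2^\ell r\le\frac{\gamma}{2\rho}.
\]
Weyl's inequality gives
\begin{equation}\label{eq:w1}
\frac{\gamma}{2\rho}\le\sigma_r(W_1)\le\sigma_1(W_1)\le2\gamma\rho .
\end{equation}
The columns of $W_1$ lie in $\range(X)$, so
\[
\norm{\Omega W_1}_{\max}\le2\gamma\rho\sqrt{1.1\zeta}\le\gamma\rho^2<2^{\tau-1}.
\]
Also $\Omega W_1=A_JT_1'\equiv A_JT_1\pmod{2^\tau}$. As in~\eqref{eq:wrap}, we conclude that $A_1=\Omega W_1$ exactly. By~\eqref{eq:ose},
\begin{equation}\label{eq:G}
0.9\,W_1^\top W_1\preceq G\preceq1.1\,W_1^\top W_1 .
\end{equation}

\subsubsection{The second stage}

By~\eqref{eq:w1} and~\eqref{eq:G}, the eigenvalues of $G_0=G/(4\gamma\rho)^2$ lie in $[1/\chi,1]$ with $\chi=128\rho^4$. We have $\alpha G^{-1/2}=16\rho\,G_0^{-1/2}$. Lemma~\ref{lem:ns} computes this matrix with error at most $16\rho/\chi\le1/2$. Rounding to integers gives the matrix $C$ of Step 5.

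By~\eqref{eq:G}, the singular values of $W_1G^{-1/2}$ lie in $[0.95,1.06]$. Moreover,
\[
\norm{W_1(C-\alpha G^{-1/2})}_2\le2\gamma\rho r\le\alpha/32 .
\]
Hence the singular values of $W_1C$ lie in $[0.9\alpha,1.1\alpha]$.

Put $T'=T_1'C$. Then $W_1C=X_JT'$ and $T'\equiv T\pmod{2^\tau}$. Since $1.1\alpha<2^{\tau-1}$, \eqref{eq:wrap} gives
\[
W=X_JT'.
\]
This matrix has rank $r$ and its columns lie in $\range(X)$, which proves (a). In particular, $T'$ is nonsingular. Finally, $BT'=\Psi A_JT_1'C=\Psi A_1C=M$, which proves (b).

\subsubsection{Products and total cost}

Let $z\in\Z^r$ and $f\in\Z^m$ have entries of absolute value at most $\alpha$. The entries of $Wz$ and $W^\top f$ are at most $1.1\alpha^2\sqrt m<2^{\tau-1}$ in absolute value. Therefore
\begin{equation}\label{eq:prod}
Wz=\bigl[X_J[Tz]_\tau\bigr]_\tau,\qquad W^\top f=\bigl[T^\top[X_J^\top f]_\tau\bigr]_\tau .
\end{equation}
Each formula takes $O(N+n^2)$ operations on $\tau$-bit integers. A vector with $q$-bit entries is split into $O(1+q/\tau)$ vectors of digits in base $\alpha$. This proves (c).

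Step 1 costs $\tO((N+n^2)\ell+n^\omega)$. The remaining steps consist of Lemma~\ref{lem:bits}, Lemma~\ref{lem:ns}, and a constant number of products of matrices with dimensions $\tO(n)$ and $O(\tau)$-bit entries. They cost $\tO(n^\omega\ell)$.

We restart the Las Vegas routine whenever it exceeds twice its expected time bound. After $O(\log(1/\delta))$ attempts, it has failed with probability at most $\delta/4$. The whole algorithm is stopped if it exceeds the stated time bound. The four failure probabilities sum to at most $\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:ls}}

We divide $\delta$ among the constantly many randomized calls below, and we restart Las Vegas routines as above.

\subsubsection{Minimum-norm solutions}

Since $X^\top f=c$ is solvable, it is equivalent to $X_J^\top f=c_J$. By Theorem~\ref{thm:basis}(b), it is also equivalent to
\begin{equation}\label{eq:h}
W^\top f=h,\qquad h=T'^\top c_J=M^\top B^{-\top}c_J\in\Z^r .
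\end{equation}
Lemma~\ref{lem:solve} finds $h$ in $\tO(n^\omega\ell)$ bit operations from the system
\[
\begin{pmatrix}B^\top&0\\-M^\top&I\end{pmatrix}
\begin{pmatrix}y\\h\end{pmatrix}
=\begin{pmatrix}c_J\\0\end{pmatrix}.
\]
We have $f_*=W(W^\top W)^{-1}h$. Lemma~\ref{lem:refine} gives (i) with $\hat f=W\hat z$.

\subsubsection{Least squares}

Apply Theorem~\ref{thm:basis} to $[X\ \,b]$ with $\ell+1$ in place of $\ell$. Append a zero row if $m=n$.

If $n+1\notin J$, then $b\in\range(X)$. We return $\hat e=0$ and the exact solution $\hat x_J=B^{-1}\Psi\Omega b$, with zeros outside $J$.

Otherwise put $J'=J\setminus\{n+1\}$. Then $X_{J'}$ is a basis of $\range(X)$, and $e_*\ne0$. The vector $f_*=e_*/\norm{e_*}_2^2$ lies in the range of $[X_{J'}\ \,b]$ and satisfies
\[
X_{J'}^\top f_*=0,\qquad b^\top f_*=1 .
\]
So it is the minimum-norm solution of these equations. With $\varepsilon=2^{-p-3}$, the proof of (i) gives $\hat f=W\hat z$ such that
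\begin{equation}\label{eq:ferr}
\norm{\hat f-f_*}_2\le\varepsilon/\norm{e_*}_2 .
\end{equation}
Compute $B^{-1}M\hat z$ exactly by Lemma~\ref{lem:solve}, at cost $\tO(n^\omega\ell+n^{\omega-1}p)$. This expresses $\hat f$ as $Xy+\eta b$, with $y$ supported on $J'$. We have the orthogonal decomposition
\[
\hat f-f_*=\bigl(\eta-\norm{e_*}_2^{-2}\bigr)e_*+X(y+\eta x_*).
\]
By~\eqref{eq:ferr}, $\eta\ge(1-\varepsilon)\norm{e_*}_2^{-2}$ and $\norm{X(y+\eta x_*)}_2\le\varepsilon/\norm{e_*}_2$. Thus $\hat x=-y/\eta$ satisfies
\[
\norm{X(\hat x-x_*)}_2\le\frac{\varepsilon}{1-\varepsilon}\norm{e_*}_2\le2^{-p-2}\norm{e_*}_2 .
\]
Its residual is $b-X\hat x=\hat f/\eta$. To obtain $\hat e$, multiply $\hat f$ by a binary approximation of $1/\eta$ with relative error at most $2^{-p-2}$. The long vector $\hat x$ is never multiplied by $X$. The last claim of (ii) follows from Pythagoras' theorem.

\subsubsection{Leverage scores}

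Let $w_i^\top$ be row $i$ of the matrix $W$ computed for $X$. The $i$-th leverage score is $\lambda_i=w_i^\top(W^\top W)^{-1}w_i$, so $0.81\lambda_i\le\norm{w_i}_2^2/\alpha^2\le1.21\lambda_i$. Draw $\Xi$ as in Lemma~\ref{lem:jl} and compute $W\Xi$ exactly by~\eqref{eq:prod}. Then $\norm{\Xi^\top w_i}_2^2/(k\alpha^2)$ lies in $[0.6\lambda_i,1.6\lambda_i]$ for every $i$. \qed

\begin{remark}
Suppose that $X$ has full column rank and QR factorization $X=QR$. Apply Theorem~\ref{thm:ls}(ii) to its first $j-1$ columns, with its $j$-th column as $b$. Then $e_*$ is $r_{jj}$ times the $j$-th column of $Q$. Any one such column and its pivot $r_{jj}$ are therefore available to high relative accuracy at cost~\eqref{eq:cost}.
\end{remark}

\section{Extensions and comparisons}\label{sec:ext}

\subsection{CholeskyQR after modular preconditioning}

If an explicit orthonormal basis is wanted, we can form $W$ and apply one pass of CholeskyQR. This step has the usual dense cost. The precision it needs is independent of $\kappa_2(X)$.

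\begin{corollary}\label{cor:qr}
Let $W$ satisfy Theorem~\ref{thm:basis}(a), and assume $\varepsilon=(mn+n(n+1))\uu\le1/128$. Let $V$ be $W$ rounded to floating point, and let $[Q,Z]=\mathrm{CholeskyQR}(V)$, without overflow or underflow. If $P$ is the orthogonal projector onto $\range(X)$, then
\[
\norm{Q^\top Q-I}_2\le8\varepsilon,\qquad\norm{(I-P)Q}_F\le3n^2\uu .
\]
\end{corollary}

\begin{proof}
We have $\norm{V-W}_F\le1.1\alpha\sqrt r\,\uu\le0.01\alpha$. So the singular values of $V$ lie in $[0.89\alpha,1.11\alpha]$, and Lemma~\ref{lem:chol} applies. It gives the first bound and places the singular values of $Z$ in $[0.87\alpha,1.12\alpha]$. It also gives $\norm{QZ-V}_F\le1.2r^2\uu\alpha$. Since $(I-P)W=0$, we have $(I-P)Q=(I-P)(QZ-W)Z^{-1}$, and the second bound follows.
\end{proof}

\begin{remark}[A triangular version]\label{rem:tri}
Let $X$ have full column rank, assume~\eqref{eq:ose} on $\range(X)$, and let $Y$ be the exact Cholesky factor of $A^\top A/\zeta$. Take an upper triangular integer matrix $T'$ with $\norm{T'-\alpha Y^{-1}}_{\max}\le1$. The singular values of $XY^{-1}$ lie in $[0.95,1.06]$, and $2^\ell n\le\alpha/32$. So $W=XT'=[X[T']_\tau]_\tau$ again has properties (a) and (c). The diagonal of $T'$ is positive because $y_{jj}\le1.05\cdot2^\ell<\alpha$. Hence this $W$ has the same $Q$-factor as $X$. One can obtain $T'$ from an exact $LDL^\top$ factorization of $A^\top A$. This replaces the term $n^\omega\ell$ by a larger polynomial and leaves the work on $X$ unchanged.
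\end{remark}

\subsection{Floating-point inputs}

A floating-point matrix becomes an integer matrix after scaling by a power of two. Then $\ell$ includes the range of the exponents, and it may be much larger than the length of the significands. In the following bounds, $N$ is not multiplied by $\ell$.

\begin{proposition}\label{prop:fp}
In Theorems~\ref{thm:basis} and~\ref{thm:ls}, suppose that each entry of $X$ and $b$ is given as $a2^k$, with integers $|a|<2^t$ and $k\ge0$, where $t\le\ell$. Then Algorithm~\ref{alg:new} costs $\tO(Nt+n^\omega\ell)$ bit operations. Parts (i) and (ii) of Theorem~\ref{thm:ls} cost
\[
\tO\bigl(n^\omega\ell+(N(t+p)+n^2\ell)\,p\bigr).
\]
\end{proposition}

\begin{proof}
Consider $d$ integers of size $2^{O(\tau)}$, each with a $w$-bit significand. Their exact sum costs $\tO(dw+\tau)$. Indeed, we can add the positive and the negative terms in separate accumulators, where carries cost $O(w)$ per term in the amortized sense. This gives $A=\Omega X$ in $\tO(Nt+n^2\ell)$ operations and proves the first claim.

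For the second claim we may assume $p<\ell$, since otherwise~\eqref{eq:cost} suffices. Only the products in Lemma~\ref{lem:refine} need to be changed. Let $z$ be one of the vectors $z_i$ there. Put $2^\nu=\alpha\rho$ and $q'=q+1+3\log\rho$. Since $\norm z_2\le6\sqrt r$ and $\rho\ge24n$, we have $\norm{Wz}_\infty\le2^\nu/3$. Also $\nu\le\tau$. Thus $Wz=[X_Jy]_\nu$, where $y$ is the nonnegative residue of $Tz$ modulo $2^\nu$.

Consider a term $a2^ky_j$ of this product. The bits of $y_j$ in positions $\nu-k$ and above contribute a multiple of $2^\nu$. The bits below position $\nu-k-t-q'$ contribute less than $2^{\nu-q'}$. We keep only the at most $t+q'$ bits in between. This gives each entry of $Wz$ modulo $2^\nu$ with error at most $n2^{\nu-q'}\le2^\nu/8$, so the centered representative has the same error. We obtain $Wz/\alpha$ with $2$-norm error at most
\[
\sqrt m\,n\rho\,2^{-q'}\le2^{-q-1},
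\]
at cost $\tO(N(t+p)+n^2\ell)$.

Up to a common power of two, the result is an integer vector with $O(t+q')=O(\tau)$ bits per entry. We apply $W^\top$ to it exactly, using~\eqref{eq:prod} and the accumulators above, at the same cost. This gives $Hz$ with error at most $2^{-q}$, as allowed in the proof of Lemma~\ref{lem:refine}.

Finally, the weighted sum of the approximations of the $Wz_i$ gives $W\hat z$ with error at most $2^{-q}\alpha$. In the scaling of that lemma, $\norm{Wz_*}_2\ge\alpha/2.2$. Increasing $p$ by a constant absorbs this error.
\end{proof}

\subsection{Linear constraints}

Because the range is preserved exactly, the condition number can be removed from a system of constraints without changing its solution set.

\begin{corollary}\label{cor:lp}
Let $X$ and $c$ be as in Theorem~\ref{thm:ls}, and suppose that $X^\top f_0=c$ for some real $f_0$. With probability at least $1-\delta$, one can compute an explicit integer matrix $W$ and an integer vector $h$ in $\tO(mn^{\omega-1}\ell)$ bit operations such that
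\[
\{f:X^\top f=c\}=\{f:W^\top f=h\},\qquad\kappa_2(W)\le11/9 .
\]
The entries of $W$ have $\ell+O(\log(m/\delta))$ bits, and $\norm h_2\le1.1\alpha\norm{f_0}_2$. Every $f$ satisfies $\norm{X^\top f-c}_2\le\norm{W^\top f-h}_2$.
\end{corollary}

\begin{proof}
Form $W=[X_JT]_\tau$ by blocks of $n$ rows, and take $h$ from~\eqref{eq:h}, so that $h=W^\top f_0$. We can write $X=WS$ with $\norm S_2\le2^\ell/(0.9\alpha)\le1$. Then $X^\top f-c=S^\top(W^\top f-h)$.
\end{proof}

For example, the bit complexity of linear programming in~\cite[Theorem~1.2]{GPV} depends on the logarithm of the condition number of the constraint matrix. After Corollary~\ref{cor:lp}, that condition number is at most $11/9$, and the feasible set and the objective are unchanged.

\subsection{Comparison with existing bounds}

Table~\ref{tab:cmp} compares methods for least squares with an integer matrix of full column rank. In its first row, $d$ is the largest number of nonzero entries in a row of $X$. Rectangular matrix multiplication can lower the term $mn^{\omega-1}$, but not below $mn$.

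\begin{table}[ht]
\centering
\caption{Bit operations for least squares with error parameter $2^{-p}$, up to polylogarithmic factors}\label{tab:cmp}
\begin{tabular}{||l l||}
\hline
Method & Cost\\
\hline
Exact normal equations, solved by~\cite{Sto05} & $(\min(Nd,\,mn^{\omega-1})+n^\omega)\,\ell$\\
Exact sketched problem~\cite{NN}, solved by~\cite{Sto05} & $(N+n^\omega)\,\ell\,2^{O(p)}$\\
Sketch and iterate~\cite[Theorem~1.1]{GPV} & $(n^\omega+(N+n^2)p^2)(\ell+\log\kappa_2(X))$\\
Theorem~\ref{thm:ls} & $(n^\omega+(N+n^2)p)\,\ell$\\
\hline
\end{tabular}
\end{table}

The guarantee in~\cite{GPV} is $\norm{X(\hat x-x_*)}_2\le2^{-p}\norm{Xx_*}_2$. We obtain it at cost~\eqref{eq:cost} as well: apply Lemma~\ref{lem:refine} with $h=W^\top b$, and put $\hat x_J=B^{-1}M\hat z$. When $\ell=O(\log m)$ and $\kappa_2(X)=2^{\Omega(n)}$, our bound is smaller than theirs by at least a factor of $n$, up to polylogarithmic factors.

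\section{An example}\label{sec:ex}

We report no machine experiments. The following example shows that the long entries avoided by our method do occur for very simple sparse matrices.

\begin{proposition}\label{prop:ex}
Let $X_0$ be the $n\times n$ lower triangular Toeplitz matrix with first column $(1,-3,1,0,\dots,0)^\top$, and let $b_0=(1,0,\dots,0)^\top$. Suppose that $\norm{X_0y-b_0}_2\le1/2$ and $4\le i\le n$. If $y_{i-1}$ and $y_i$ are binary floating-point numbers with $t$-bit significands and arbitrary exponents, then $t\ge(i-7)/2$.
\end{proposition}

\begin{proof}
Put $f=X_0y$, $y_0=0$ and $\theta=(3+\sqrt5)/2$. The quantities $a_i=y_i-\theta y_{i-1}$ and $a_i'=y_i-\theta^{-1}y_{i-1}$ satisfy
\[
a_i=\theta^{-1}a_{i-1}+f_i,\qquad a_i'=\theta a_{i-1}'+f_i,\qquad a_0=a_0'=0 .
\]
Since $(1-\theta^{-2})^{-1/2}<1.1$, the Cauchy--Schwarz inequality gives $|a_i|\le1.65$ and $a_i'\ge0.45\,\theta^{i-1}$. For $i\ge4$, this implies $a_i'\ge4|a_i|$. Hence
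\[
y_{i-1}=(a_i'-a_i)/\sqrt5\ge a_i'/3,\qquad y_i\ge a_i' .
\]
Both entries are therefore integer multiples of a power of two $\xi>2^{-t}a_i'/3$. The product $a_ia_i'=y_i^2-3y_iy_{i-1}+y_{i-1}^2$ is an integer multiple of $\xi^2$, and it is nonzero because $\theta$ is irrational. Thus $1.65\,a_i'\ge4^{-t}(a_i')^2/9$, which gives $4^t\ge\theta^{i-1}/33\ge2^{i-7}$.
\end{proof}

Stack copies of $X_0$ and $b_0$ to get a tall problem with $N=\Theta(m)$ and $\ell=O(\log m)$. Every floating-point vector $y$ with relative residual at most $1/2$ has $\Omega(n)$ entries with $\Omega(n)$ significant bits. A method that forms each product $x_{ij}y_j$ in full spends $\Omega(Nn)$ bit operations on one product $Xy$. This is a lower bound for such methods only.

The modular product avoids this growth. For $n=8$, the exact solution and its residue are
\[
y=(1,3,8,21,55,144,377,987)^\top,\qquad[y]_8=(1,3,8,21,55,-112,121,-37)^\top .
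\]
We find $X_0[y]_8=(1,0,0,0,0,-256,512,-512)^\top$, which reduces to $b_0$ modulo $2^8$. The same eight bits suffice for every $n$.

\section{Conclusions}\label{sec:con}

For sparse integer matrices, the preconditioning stage of randomized CholeskyQR can be replaced by a Monte Carlo construction whose bit cost does not depend on the condition number. It stores only the last bits of the change of basis, and it preserves the range exactly. This gives least squares residuals, minimum-norm solutions and leverage score estimates in input-sparsity bit complexity. We leave open whether the range of the exponents can also be removed from the terms $n^\omega\ell$ and $n^2\ell p$ for row-weighted problems.

\end{document}
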